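# ON THE MULTIPLICITY OF INTEGER SOLUTIONS TO LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Let $A$ be an integer $m\times(m+n)$ matrix of rank $m$, and let $b$ be an integer vector. As in Gomory's paper,<sup>1</sup> $P1$ denotes the linear program

$$\text{maximize } cx,\qquad Ax=b,\quad x\ge 0,\tag{1}$$

and $P2$ denotes the same program with $x$ restricted to integers. Their optimal values are $z_1(b)$ and $z_2(b)$.

If $P1$ has a whole edge of optimal solutions, the number of optimal solutions of $P2$ can grow without limit as $b$ grows. If $P1$ has only one, $P2$ may still have several, and Theorem 4 of reference 1 gives a sufficient condition for this. We ask how many there can be.

We find the exact maximum in two cases. The first is that of the right-hand sides covered by Gomory's periodicity theorem, when no nonbasic reduced cost vanishes. The second is the knapsack problem with distinct positive weights, a unique best item, and any right-hand side. In both cases the answer is a number of partitions. For any fixed number of equations, distinct columns, and arbitrary $b$, we find the logarithm of the maximum within a constant factor. The theorems are stated first and proved afterward.

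Let $B$ be an optimal basis of $P1$, and let $\alpha_1,\dots,\alpha_n$ be the nonbasic columns. The group $G=\mathbb Z^m/B\mathbb Z^m$ has order $D=|\det B|$. We write $g_j$ and $\bar b$ for the residues of $\alpha_j$ and $b$ in $G$. The *loss* of a nonbasic column is $\gamma_j=c_BB^{-1}\alpha_j-c_j\ge0$. For $v\in G$, Gomory's group problem is

$$f(v)=\min\Big\{\sum_j\gamma_jy_j:\ \sum_jg_jy_j=v,\ \ y_j\ge0\text{ and integer}\Big\},\tag{2}$$

with $f(v)=\infty$ if there is no solution.

Call $b$ *regular* if $z_2(b)=z_1(b)-f(\bar b)$. Gomory proved that every $b$ in the cone $B^{-1}b\ge0$ is regular once its distance from the boundary is at least $l(D-1)$, where $l$ is the greatest length of a nonbasic column. For regular $b$, an optimal solution of $P2$ is determined by its nonbasic part, and that part is optimal in (2) with $v=\bar b$.

Let $p(r)$ be the number of partitions of $r$. Hardy and Ramanujan<sup>2</sup> showed that $\log p(r)\sim\pi\sqrt{2r/3}$.

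**THEOREM 1.** *Suppose that all $\gamma_j>0$, and that the nonzero residues among $g_1,\dots,g_n$ occur with multiplicities $\mu_1\ge\dots\ge\mu_s$, where $s\ge1$. Then the number of optimal solutions of (2), and hence of $P2$ for regular $b$, is at most the coefficient of $t^{D-1}$ in*

$$\prod_{j=1}^{s}(1-t^j)^{-\mu_j}.\tag{3}$$

*In particular, it is at most $p(D-1)$ if the residues are distinct. The bound is attained for every $D$ and every choice of multiplicities with $s\le D-1$.*

With distinct residues, the value $p(D-1)$ is reached in essentially one way.

**THEOREM 2.** *Let $D\ge5$, let all $\gamma_j>0$, and let the $g_j$ be distinct. Then (2) has $p(D-1)$ optimal solutions if and only if $G$ is cyclic with generator $g=-v$, each of $g,2g,\dots,(D-1)g$ is the residue of a column, and the losses of these columns are proportional to $1,2,\dots,D-1$.*

Thus the extremal losses are the coefficients of one of Gomory's fractional cuts.<sup>3</sup> The restriction on $D$ is needed. For $G=\mathbb Z/4\mathbb Z$ and $v=2$, the columns $1,2,3$ with losses $1,2,1$ also give $p(3)=3$ solutions.

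For one equation with positive coefficients, regularity can be dropped without losing exactness.

**THEOREM 3.** *Let $P2$ have the single equation $\sum a_jx_j=b$, with distinct positive integer weights $a_j\le\Delta$. Suppose that the ratio $c_j/a_j$ is greatest for exactly one item, of weight $D$. Then, for every $b$, the number of optimal solutions is at most the coefficient $K(D,\Delta)$ of $t^{D-1}$ in*

$$\prod_{1\le a\le\Delta,\ D\nmid a}\big(1-t^{\,a\bmod D}\big)^{-1}.$$

*This is attained for every $D\le\Delta$. Moreover,*

$$\max_{D\le\Delta}\ \log K(D,\Delta)\le 2\pi\sqrt{\Delta/3},$$

*and the ratio of the two sides tends to 1 as $\Delta\to\infty$.*

With two equations and irregular $b$, there is no bound in terms of $D$ and the $\mu_j$. Consider minimizing $x_1+\sum_{j\le k}jw_j$ subject to

$$2x_0+x_1=1,\qquad \sum_{j\le k}jw_j-kx_1-x_2=0 .$$

The optimal basis $\{x_0,x_2\}$ has $D=2$. All losses are positive, and only one column has a nonzero residue. Yet there are $p(k)$ optimal integer solutions. A bound of the same order as before does hold if the largest minor is used in place of $D$.

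**THEOREM 4.** *Let the columns of $A$ be distinct, and let $\Delta$ be the largest absolute value of an $m\times m$ minor. For every $b$ such that $P1$ has a unique optimal solution, $P2$ has at most*

$$\exp\Big(C\sqrt{(4m+3)^m\,\Delta}\Big)$$

*optimal solutions, where $C$ is an absolute constant. For every $m$ and $\Delta\ge2$, some such program has $p(\Delta-1)$.*

For fixed $m$, the largest possible multiplicity is therefore $\exp(\Theta(\sqrt\Delta))$.

Partitions also describe the individual solutions of (2). Theorem 2 of reference 1 gives $\sum y_j\le D-1$. The same inequality holds with each variable weighted by the rank of its loss.

**THEOREM 5.** *Let all $\gamma_j>0$, and let $r_j$ be the number of distinct elements of $\{0\}\cup\{g_i:\gamma_i<\gamma_j\}$. Every optimal solution of (2) satisfies $\sum r_jy_j\le D-1$. If the $g_j$ are distinct and nonzero and $\gamma_1<\dots<\gamma_n$, this reads*

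$$y_1+2y_2+\dots+ny_n\le D-1.\tag{4}$$

*Conversely, for $n\le D-1$, every nonnegative integer vector satisfying (4) is optimal for some problem (2) of this kind.*

So when the losses are positive, the length $l$ in Gomory's condition for regularity may be replaced by $\max_j|\alpha_j|/r_j$, since $|\sum\alpha_jy_j|\le(D-1)\max_j|\alpha_j|/r_j$.

We know of no earlier study of the maximum multiplicity, but weaker bounds follow from known results. With positive losses, no nonempty part of an optimal solution of (2) sums to zero. Gomory's lemma then allows at most $\binom{n+D-1}{n}$ solutions. For distinct residues, Olson's bound<sup>4</sup> on sets without zero sums reduces this to $\exp(O(\sqrt D\log D))$. Nguyen and Vu<sup>5</sup> found the logarithm of the number of vectors without zero sums asymptotically, for prime $D$ and bounded entries. That partitions supply many indecomposable solutions of a linear congruence was noted by Kac,<sup>6</sup> who credits Stanley, and was pursued by Dixmier, Erdős, and Nicolas.<sup>7</sup> Our extremal example is built on that observation.

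Gomory's later results<sup>8</sup> concern the vertices of the convex hull of the solutions, whereas we count all the integer points of an optimal face. For arbitrary $b$, the method of Eisenbrand and Weismantel<sup>9</sup> gives $\exp(O(\Delta))$ solutions for fixed $m$. Their use of the Steinitz lemma is the starting point of our proof of Theorem 4. Recent sharp proximity theorems<sup>10, 11</sup> bound the distance to an optimal solution and not the number of solutions.

Theorem 5 has two relatives. Chen, Lian, Mao, and Zhang<sup>12</sup> proved knapsack proximity bounds that depend on the order of the items' efficiencies. Basu, Conforti, Di Summa, and Zambelli<sup>13</sup> used the Cauchy–Davenport theorem to rearrange subadditive functions on groups of prime order, and our proof applies a similar sumset argument in an arbitrary finite abelian group.

We come to the proofs, beginning with the assertions of attainment. Let $D\ge2$, and let $\mathcal A$ be a finite set of positive integers that contains 1 and $D$ but no other multiple of $D$. Consider

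$$\text{maximize }\sum_{a\in\mathcal A}\lfloor a/D\rfloor x_a,\qquad \sum_{a\in\mathcal A}ax_a=b.\tag{5}$$

The optimal basis is $(D)$, and the loss of $a\ne D$ is $(a\bmod D)/D>0$. If $b\ge D\max\mathcal A$, then $b$ is regular, and the optimal integer solutions correspond to the nonnegative integer solutions of

$$\sum_{a\ne D}(a\bmod D)\,x_a=b\bmod D.$$

Take $b\equiv-1\pmod D$. For Theorem 1, use the weights $D$ and $j+wD$, where $1\le j\le s$ and $0\le w<\mu_j$. For Theorem 3, use $D$ and all $a\le\Delta$ not divisible by $D$; the case $D=1$ is trivial. For Theorem 4, use $\mathcal A=\{1,\dots,\Delta\}$ and $D=\Delta$, and add $m-1$ equations $x_i'=0$ in new variables. Finally, the converse in Theorem 5 follows with $\mathcal A=\{1,\dots,n,D\}$ and $b\equiv\sum jy_j\pmod D$.

The upper bounds of Theorems 1 and 3 will be proved together. In the *group case*, a right-hand side $v$ is an element of $G$, and we put $a_j=g_j$. In the *knapsack case*, $v$ is an integer, $a_j$ is a nonbasic weight, and $f(v)$ is the least total loss of a solution with right-hand side $v$. The item of weight $D$ has no loss, so in the knapsack case

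$$f(v+D)\le f(v).\tag{6}$$

In both cases an optimal solution is determined by its vector $y$ of nonbasic variables. Say that $v$ *uses* column $j$ if some optimal solution for $v$ has $y_j\ge1$. Lowering that $y_j$ by one gives an optimal solution for $v-a_j$, so

$$f(v-a_j)=f(v)-\gamma_j.\tag{7}$$

Columns of residue zero are never used, and we discard them.

We divide the remaining columns into *batches*, and assign a number $\rho(v)$ to each $v$ with $f(v)<\infty$. In the group case, the $k$th batch contains the $k$th column of every residue class that has at least $k$ columns, and $\rho(v)$ is the number of $h\in G$ with $f(h)<f(v)$. In the knapsack case, a batch consists of the weights between two consecutive multiples of $D$, and $\rho(v)$ is the number of classes modulo $D$ that contain an integer $h\le v$ with $f(h)<f(v)$.

In both cases $\rho(v)=0$ when $f(v)=0$. Also $\rho(v)\le D-1$, because the class of $v$ itself is not counted; in the knapsack case this follows from (6).

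LEMMA 1. *Suppose that $v$ uses each of $k$ columns of one batch, and let $q$ be one of greatest loss among them. Then $\rho(v-a_q)\le\rho(v)-k$.*

*Proof:* Everything counted in $\rho(v-a_q)$ is counted in $\rho(v)$. The $k$ elements $v-a_j$ have distinct residues, and by (7)

$$f(v-a_q)\le f(v-a_j)<f(v).$$

Hence these residues are counted in $\rho(v)$. In the group case the same inequalities show that they are not counted in $\rho(v-a_q)$.

In the knapsack case, let $h\equiv v-a_j\pmod D$ and $h\le v-a_q$. Since $|a_j-a_q|<D$, we have $h<v-a_j+D$, and so $h\le v-a_j$. By (6), $f(h)\ge f(v-a_j)\ge f(v-a_q)$. Again the residue is not counted in $\rho(v-a_q)$. ∎

For a set $J$ of columns, let $M(v,J)$ be the number of optimal solutions for $v$ whose nonbasic support lies in $J$. Optimality still refers to the problem with all its columns. Define $P_J(r)$ by

$$\sum_{r\ge0}P_J(r)t^r=\prod_{\text{batches }W}\ \prod_{i=1}^{|W\cap J|}(1-t^i)^{-1}.\tag{8}$$

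The number $P_J(r)$ does not decrease when $J$ is enlarged. If $J$ is nonempty, it is also nondecreasing in $r$, because (8) then contains the factor $(1-t)^{-1}$.

The next lemma compares Gomory's dynamic programming recursion with Euler's recursion for partitions.

LEMMA 2. *$M(v,J)\le P_J(\rho(v))$.*

*Proof:* We use induction on $|J|+\rho(v)$. If $J$ is empty, the only possible solution is $y=0$. When it is optimal we have $\rho(v)=0$, and $P_J(0)=1$. If some column of $J$ occurs in none of the solutions counted, we remove it and apply the induction hypothesis.

Otherwise, choose a batch $W$ that meets $J$. Put $k=|W\cap J|$, and let $q$ have greatest loss in $W\cap J$. Separate the solutions with $y_q=0$ from those with $y_q\ge1$. By Lemma 1 and the induction hypothesis,

$$\begin{aligned}M(v,J)&\le M(v,J\setminus\{q\})+M(v-a_q,J)\\&\le M(v,J\setminus\{q\})+P_J(\rho(v)-k).\end{aligned}\tag{9}$$

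The first term is at most $P_{J\setminus\{q\}}(\rho(v))$. Removing $q$ deletes one factor $(1-t^k)^{-1}$ from (8), so $P_J(r)=P_{J\setminus\{q\}}(r)+P_J(r-k)$. ∎

Let $J$ now be the set of all columns. If $J$ is empty there is at most one solution. Otherwise Lemma 2 gives at most $P_J(D-1)$.

In the group case exactly $\mu_i$ batches have at least $i$ members, so (8) is the product (3). This proves Theorem 1. In the knapsack case the batches are largest when all the weights up to $\Delta$ are present, and (8) is then the product defining $K(D,\Delta)$.

It remains to estimate $K$. For $\beta>0$,

$$\sum_{j\ge1}\log\frac1{1-e^{-\beta j}}=\sum_{i\ge1}\frac1{i(e^{\beta i}-1)}\le\frac{\pi^2}{6\beta}.$$

Each residue occurs at most $k=\lceil\Delta/D\rceil$ times among the weights. Evaluating the product at $t=e^{-\beta}$ therefore gives $\log K\le\beta D+k\pi^2/(6\beta)$. The best choice of $\beta$ gives

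$$\log K\le\pi\sqrt{2kD/3}\le2\pi\sqrt{\Delta/3},$$

since $kD\le2\Delta$.

For the lower bound, take $L=\lceil\Delta^{2/3}\rceil$ and $D=\Delta-L$, with $\Delta$ large. Each residue $1,\dots,L$ occurs twice. Hence $K$ is at least the number of pairs consisting of a partition of $\lfloor(D-1)/2\rfloor$ and a partition of $\lceil(D-1)/2\rceil$, both with parts at most $L$. Erdős and Lehner<sup>14</sup> proved that almost all partitions of $r$ have largest part $O(\sqrt r\log r)$. So $\log K\ge(2-o(1))\pi\sqrt{\Delta/3}$, and Theorem 3 is proved.

For Theorem 2, the stated conditions make the optimal solutions exactly the partitions of $D-1$. To prove the converse, let $p_k(r)$ count the partitions of $r$ into parts at most $k$. There is a single batch, so $P_J=p_{|J|}$. Note that $p_{k-1}(D-1)<p_k(D-1)$ for $1\le k\le D-1$.

Suppose that $|J|=k\ge1$ and $M(v,J)=p_k(D-1)$. The strict inequality shows that every column of $J$ is used. By (9), removing a column of greatest loss leaves a set with exactly $p_{k-1}(D-1)$ solutions.

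If (2) has $p(D-1)$ optimal solutions, then all $D-1$ nonzero residues are present and used, and we can descend in this way from $k=D-1$ to $k=1$. The last two steps give columns $g\ne h$ with losses $\gamma\le\gamma'$. These support $p_2(D-1)=\lfloor(D-1)/2\rfloor+1$ optimal solutions, one of which uses $g$ alone.

All these solutions have the same loss, so they contain different numbers of copies of $g$. Two of these numbers cannot differ by one. If they did, $\gamma$ would be a positive integer multiple of $\gamma'$. Then $\gamma=\gamma'$, one copy of $h$ would replace one copy of $g$, and so $g=h$.

The solution using $g$ alone therefore has $u\ge2\lfloor(D-1)/2\rfloor\ge D-2$ copies. The order of $g$ exceeds $u$ and divides $D$, so $g$ generates $G$. Every part of an optimal solution is optimal for its own sum. Hence $f(jg)=j\gamma$ for $j\le u$, and the loss of each column is the value of $f$ at its residue.

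If $u=D-1$, the proof is finished. Suppose that $u=D-2$, so that $v=-2g$. Exactly $p(D-2)$ optimal solutions avoid the column $-g$. By (7), that column has loss $(D-2)\gamma/2$. In a solution containing it, the remaining columns have sum $-g$ and the same loss. Columns $jg$ with $j\le D-2$ and this total loss would have sum $\frac{D-2}{2}g\ne-g$, so the remainder is a second copy of $-g$. There are thus $p(D-2)+1$ solutions in all. This is less than $p(D-1)$, because $D-1\ge4$ has at least two partitions with no part equal to 1. Theorem 2 follows.

For Theorem 4, the group is no longer available, and we replace it by a bounded set of lattice points. Let $x^*$ be the optimal solution of $P1$. It is a vertex, so its support consists of at most $m$ linearly independent columns.

The theorem of Goldman and Tucker<sup>15</sup> provides a strictly complementary pair of optimal solutions. Since $x^*$ is unique, there is an optimal dual vector $\lambda$ such that $\gamma=\lambda A-c$ vanishes on the support of $x^*$ and is positive elsewhere. Call the columns outside the support *costly*. Then $P2$ minimizes the loss $\gamma x$, and a solution is determined by its multiset of costly columns. In this proof $\alpha_j$ ranges over all the columns of $A$.

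Choose a basis $E$ of $A$ with $|\det E|=\Delta$, and put $\|v\|=\|E^{-1}v\|_\infty$. By Cramer's rule every column has norm at most 1. For an integer $r\ge0$, the ball $\|v\|\le r$ lies in $E[-r,r+1)^m$, so it contains at most $(2r+1)^m\Delta$ integer points. Put

$$R=(4m+3)^m\Delta .$$

Let $x$ be an optimal solution of $P2$. Its *steps* are $\lfloor|x_j-x_j^*|\rfloor$ copies of $\pm\alpha_j$ for each $j$, taken with the sign of $x_j-x_j^*$. Each such step has loss $\gamma_j$. The costly steps are just the costly columns of $x$, with their multiplicities. To *delete* a step $\pm\alpha_j$ is to replace $x_j$ by $x_j\mp1$. Deleting any collection of steps leaves a nonnegative integer vector.

The steps, together with at most $m$ fractional multiples of columns, sum to $A(x-x^*)=0$. We use the Steinitz lemma in the form of Grinberg and Sevast'yanov:<sup>16</sup> in any $m$-dimensional normed space, vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $m$. Take such an order and omit the fractional vectors. This leaves a sequence of the steps whose partial sums are integer points of norm at most $2m$. Fix one such sequence for each optimal $x$.

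The partial sums that follow the costly steps are distinct, since otherwise the steps between two equal sums could be deleted with a saving. Hence $x$ has at most $R$ costly steps.

Call a multiset of costly columns *cheapest* if no multiset of costly columns with the same sum has smaller loss. Every collection of costly steps of $x$ is cheapest. For $\sigma\in\mathbb Z^m$ and $\theta>0$, let $U(\sigma,\theta)$ be the set of costly columns of loss at most $\theta$ that occur in some cheapest multiset with sum $\sigma$. This set does not depend on $x$.

LEMMA 3. *Cut the sequence of steps of $x$ into an initial piece and a final piece. Suppose that one piece contains $k$ steps of loss at least $\theta$, and that a collection $T$ of costly steps in the other piece has sum $\sigma$. Then $(k+1)\,|U(\sigma,\theta)|\le R$.*

*Proof:* Let $s_0$ be the partial sum at the start of the piece containing the $k$ steps, and let $s_1,\dots,s_k$ be the partial sums just after those steps. The translates $U(\sigma,\theta)+s_i$ lie in the ball of radius $2m+1$, which has at most $R$ integer points. It is enough to show that they are disjoint.

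Suppose that $\alpha+s_i=\alpha'+s_{i'}$, with $i<i'$ and $\alpha,\alpha'\in U(\sigma,\theta)$. The collection $Q$ of steps between $s_i$ and $s_{i'}$ is disjoint from $T$. It has sum $\alpha-\alpha'$ and loss at least $\theta$. Let $T'$ be a cheapest multiset with sum $\sigma$ that contains $\alpha'$. It has the same loss as $T$.

Delete $Q$ and $T$ from $x$, and add $T'$ with one copy of $\alpha'$ replaced by $\alpha$. The result is a nonnegative integer solution of the same equations. Its loss exceeds that of $x$ by

$$\gamma(\alpha)-\gamma(\alpha')-\gamma(Q).$$

This is negative, because $\gamma(\alpha)\le\theta\le\gamma(Q)$ and $\gamma(\alpha')>0$. That contradicts the optimality of $x$. ∎

To count the solutions, list the costly steps of $x$ in order of nonincreasing loss. For $0\le i\le\log_2R$, let $T_i$ consist of the steps in places $2^i,\dots,2^{i+1}-1$ of this list, as far as these places exist. The $T_i$ together determine $x$.

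Suppose that $T_i$ is nonempty, and let $\theta$ be the loss in place $2^i$. At least $2^i$ steps have loss at least $\theta$. Cut the Steinitz sequence so that each piece contains at least $\lfloor2^{i-1}\rfloor$ of them. The cut divides $T_i$ into two multisets. Each is cheapest and has members of loss at most $\theta$. So if one of them has sum $\sigma$, its members lie in $U(\sigma,\theta)$. Lemma 3, applied to the opposite piece, gives

$$|U(\sigma,\theta)|\le 2R/2^i.\tag{10}$$

Let $\mathcal F_i$ consist of the empty multiset and all multisets of at most $2^i$ columns drawn from a set $U(\sigma,\theta)$ that satisfies (10), where $\|\sigma\|\le R$ and $\theta$ is the loss of a column. We have shown that each $T_i$ is the union of two members of $\mathcal F_i$. The number of optimal solutions is therefore at most $\prod_i|\mathcal F_i|^2$.

The columns are distinct, so there are at most $3^m\Delta\le R$ choices of $\theta$. There are at most $(2R+1)^m\Delta$ choices of $\sigma$. Since $m\le\log R$, it follows that

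$$\log|\mathcal F_i|\le O(\log^2R)+\log\binom{2^i+\lfloor2R/2^i\rfloor}{2^i}.$$

For positive integers $u\le w$,

$$\log\binom{u+w}{u}\le u\Big(2+\log\frac wu\Big)\le4u^{3/4}w^{1/4}.$$

Define the real number $i_0$ by $2^{i_0}=\sqrt{2R}$. Then

$$\log|\mathcal F_i|\le O(\log^2R)+4\sqrt{2R}\;2^{-|i-i_0|/2}.$$

The last terms decrease geometrically on both sides of $i_0$. Summing over $i$, we find that the logarithm of the number of optimal solutions is $O(\log^3R)+O(\sqrt R)=O(\sqrt R)$, with absolute constants. This proves Theorem 4.

For Theorem 5 we return to the group case and its function $\rho$. We need the theorem of Scherk and Kemperman:<sup>17</sup> if $X$ and $Y$ are finite subsets of an abelian group, and some element has exactly one representation as a sum of a member of $X$ and a member of $Y$, then $|X+Y|\ge|X|+|Y|-1$.

Suppose that $f(g+h)=f(g)+f(h)<\infty$, and take

$$X=\{u:f(u)<f(g)\}\cup\{g\},\qquad Y=\{w:f(w)<f(h)\}\cup\{h\}.$$

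The function $f$ is subadditive. So every pair $(u,w)\in X\times Y$ other than $(g,h)$ has $f(u+w)<f(g+h)$. Hence $g+h$ has exactly one representation, and $|X+Y|\le\rho(g+h)+1$. Since $|X|=\rho(g)+1$ and $|Y|=\rho(h)+1$, we obtain

$$\rho(g+h)\ge\rho(g)+\rho(h).$$

Every part of an optimal solution $y$ for $v$ is optimal for its own sum. Removing its columns one at a time therefore gives

$$\sum_j\rho(g_j)\,y_j\le\rho(v)\le D-1,$$

where the sum is over the $j$ with $y_j>0$. For these $j$ we have $f(g_j)=\gamma_j$. Zero and the residues of all columns of smaller loss are then counted in $\rho(g_j)$, so $\rho(g_j)\ge r_j$. This proves Theorem 5.

We close by noting that the proof of Theorem 4 uses the uniqueness of $x^*$ only to recover a solution from its costly variables. If $P1$ has several optimal solutions, take any optimal vertex and any optimal dual vector, and call a column costly when its loss is positive. The same bound then holds for the number of different restrictions of the optimal solutions of $P2$ to the costly variables. Unlike Theorems 1 and 3, Theorem 4 is sharp only up to a factor in the exponent that depends on $m$. We do not know whether this factor can be made polynomial in $m$.

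---

<sup>1</sup> Gomory, R. E., "On the relation between integer and noninteger solutions to linear programs," *Proc. Natl. Acad. Sci. USA*, **53**, 260–265 (1965).

<sup>2</sup> Hardy, G. H., and S. Ramanujan, "Asymptotic formulae in combinatory analysis," *Proc. London Math. Soc.* (2), **17**, 75–115 (1918).

<sup>3</sup> Gomory, R. E., "An algorithm for integer solutions to linear programs," *Recent Advances in Mathematical Programming*, ed. R. L. Graves and P. Wolfe (McGraw-Hill, 1963), pp. 269–302.

<sup>4</sup> Olson, J. E., "Sums of sets of group elements," *Acta Arith.*, **28**, 147–156 (1975).

<sup>5</sup> Nguyen, H. H., and V. H. Vu, "Classification theorems for sumsets modulo a prime," arXiv:0811.1310.

<sup>6</sup> Kac, V. G., "Root systems, representations of quivers and invariant theory," *Lecture Notes in Math.*, **996**, 74–108 (1983).

<sup>7</sup> Dixmier, J., P. Erdős, and J.-L. Nicolas, "Sur le nombre d'invariants fondamentaux des formes binaires," *C. R. Acad. Sci. Paris Sér. I*, **305**, 319–322 (1987).

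<sup>8</sup> Gomory, R. E., "Some polyhedra related to combinatorial problems," *Linear Algebra Appl.*, **2**, 451–558 (1969).

<sup>9</sup> Eisenbrand, F., and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," *ACM Trans. Algorithms*, **16**, article 5 (2020).

<sup>10</sup> Aliev, I., G. Averkov, W. Jones, and T. Oertel, "Optimal proximity bound and product function estimates in integer linear programming," arXiv:2606.13579.

<sup>11</sup> Kuhlmann, S., and L. Xu, "Sharp proximity bounds for integer programs with few rows," arXiv:2611.14052.

<sup>12</sup> Chen, L., J. Lian, Y. Mao, and G. Zhang, "Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results," *Proc. ACM–SIAM Symposium on Discrete Algorithms* (2024).

<sup>13</sup> Basu, A., M. Conforti, M. Di Summa, and G. Zambelli, "Optimal cutting planes from the group relaxations," arXiv:1710.07672.

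<sup>14</sup> Erdős, P., and J. Lehner, "The distribution of the number of summands in the partitions of a positive integer," *Duke Math. J.*, **8**, 335–345 (1941).

<sup>15</sup> Goldman, A. J., and A. W. Tucker, "Theory of linear programming," *Linear Inequalities and Related Systems* (Princeton University Press, 1956), pp. 53–97.

<sup>16</sup> Grinberg, V. S., and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, **14**, 125–126 (1980).

<sup>17</sup> Scherk, P., "Distinct elements in a set of sums," *Amer. Math. Monthly*, **62**, 46–47 (1955); Kemperman, J. H. B., "On complexes in a semigroup," *Indag. Math.*, **18**, 247–254 (1956).
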